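\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\title[A short proof of degenerate Carleman estimates]{A short proof of Carleman estimates and null controllability for parabolic equations controlled near their degenerate boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93B07, 35K65}

\begin{document}

\begin{abstract}
We give a short proof of the Carleman estimates, the observability inequality and the null controllability theorem of Wu, Hu, Sun and Yang for parabolic equations that degenerate on part of a Lipschitz boundary. As in their proof, the control region contains a neighbourhood of the degenerate and non-$C^2$ parts of the boundary, and away from these parts the diffusion matrix is uniformly elliptic with bounded first derivatives. We multiply the equation by two first order multipliers and add. The flux that is not accounted for by the weak formulation then has a coefficient that vanishes on the boundary. So no boundary integral has to be computed, and one calculation covers Dirichlet, Neumann and mixed conditions. No earlier Carleman estimate or controllability theorem is used.
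\end{abstract}

\maketitle

\section{Introduction}

Diffusion coefficients that vanish on the boundary occur in boundary layer theory, in population genetics and in finance. For a uniformly parabolic equation on a smooth domain, null controllability follows from the global Carleman estimate of Fursikov and Imanuvilov \cite{FI}; see also \cite{FG}. For a degenerate equation, the boundary integrals in the proof of that estimate need not make sense.

There are several ways around this difficulty. Cannarsa, Martinez and Vancostenoble combine cut-off functions with the nondegenerate estimate in \cite{CMV04}. Weighted Hardy inequalities are used for planar problems in \cite{AAF,CMV16}, and approximation by uniformly parabolic problems is used in the recent papers \cite{YG,YGSZ}. Wu, Hu, Sun and Yang \cite{WHSY} consider, in any dimension, the system
\begin{equation}\label{state}
\begin{cases}
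\partial_t z-\Div(A\nabla z)=\chi_{\omega_0}g & \text{in } \Omega\times(0,T),\\
z=0 \ \text{ or } \ A\nabla z\cdot\nu=0 & \text{on } \partial\Omega\times(0,T),\\
z(0)=z_0 & \text{in } \Omega,
\end{cases}
\end{equation}
where $\omega_0$ contains a neighbourhood of the boundary points at which $A$ degenerates or $\partial\Omega$ is not $C^2$. Using a weight that is constant in $x$ near these points, they obtain a Carleman estimate for each boundary condition, and from it observability and null controllability \cite[Theorems 2.4--2.7]{WHSY}.

Their proof follows the classical scheme. It conjugates the operator, expands nine scalar products into eighteen interior terms, removes a local gradient term with a cut-off function, and returns to the original unknown. The Neumann case needs a second conjugation and twelve boundary integrals. One could instead localize, in the spirit of \cite{CMV04}, and quote the uniformly parabolic theory. This is the shortest route we know of, but it leaves the same two computations inside the quoted theorems.

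The present paper proves the four theorems directly, in the setting of Section~\ref{sec:main}. Remark~\ref{rem:compare} records the misprints of \cite{WHSY} that we correct, and a bound on $\nabla A$ that is used there without being listed as a hypothesis. The proof is simpler in the following respects.
\begin{itemize}
\item[(1)] There is one computation for all boundary conditions. It consists of three applications of the product rule, in the original unknown.
\item[(2)] No boundary integral occurs. We need neither traces nor $H^2$ regularity up to the boundary, even on its smooth part.
\item[(3)] No local gradient term occurs, since the gradient error is absorbed by the global energy identity. This also gives the factor $s^3\lambda^3$ in the observation term of \cite[Theorem 2.4]{WHSY}; the proof in \cite{WHSY} ends with $s^3\lambda^4$.
\end{itemize}
These points apply equally to the uniformly parabolic case, which is contained in our theorem. At no extra cost, the proof allows a Dirichlet condition on any closed part of the boundary and a Neumann condition on the rest. For mixed conditions with a smooth interface, Carleman estimates were obtained by other methods in \cite{CR}.

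Let us describe the method and its sources. Given a weight $E$, we multiply the adjoint equation by
\[
E\,\partial_t w-A\nabla E\cdot\nabla w+Ec\,w,
\]
with a suitable function $c$. Multipliers of this form come from the work of Escauriaza and Fern\'andez on unique continuation \cite{EF} (see also \cite[Lemma 3.1]{WZ}), and our identity \eqref{identity} is a pointwise version of theirs. We do the same with a reflected weight $\widetilde E$. The pair $E,\widetilde E$ is the classical device for Neumann conditions \cite{FI,FGGP}, also used in \cite{BP,WHSY}, and the particular weights are those of \cite{WHSY}. What we add is the way these are combined. The gradient of $E+\widetilde E$ vanishes on $\partial\Omega$. Hence the transport part of the summed multiplier produces no flux, whatever the boundary condition is, and its other two parts are admissible test functions in the weak formulation.

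Section~\ref{sec:main} contains the statements and some examples. Section~\ref{sec:wp} treats well-posedness and two auxiliary lemmas. The theorems are proved in Section~\ref{sec:carleman}.

\section{Main results}\label{sec:main}

\subsection{The general setting}

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary $\Gamma$, and let $T>0$. Let $\Gamma_0\subset\Gamma$ be the exceptional set, where $A$ may degenerate and $\Gamma$ may fail to be $C^2$. Put $d_0=\dist(\cdot,\Gamma_0)$, with $d_0=\infty$ if $\Gamma_0$ is empty. Following \cite{WHSY}, we fix $\rho>0$ and nonempty open sets $\omega_0,\hat\Omega\subset\Omega$ such that $\hat\Omega$ has $C^2$ boundary and
\begin{equation}\label{geometry}
\Omega\cap\{d_0<\rho\}\subset\omega_0,\qquad
\Omega\cap\{d_0\ge 2\rho/3\}\subset\hat\Omega\subset\{d_0\ge\rho/3\}.
\end{equation}
We write $Q=\Omega\times(0,T)$ and $Q_0=\omega_0\times(0,T)$. All functions are real valued.

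\begin{assumption}\label{ass}
The matrix $A\in C^1(\Omega;\mathbb R^{n\times n})$ is symmetric and positive definite at each point of $\Omega$. On $\hat\Omega$, its first derivatives are bounded and $\beta I\le A\le\Lambda I$ for some constants $0<\beta\le\Lambda$.
\end{assumption}

The energy space is
\[
\mathcal H^1=\Big\{v\in H^1_{\rm loc}(\Omega):\ \|v\|_{\mathcal H^1}^2=\int_\Omega (v^2+A\nabla v\cdot\nabla v)<\infty\Big\}.
\]
Fix a closed set $\Gamma_D\subset\Gamma$, and let $V$ be the closure in $\mathcal H^1$ of the functions of $\mathcal H^1$ that vanish near $\Gamma_D$. Let $Lv=\Div(A\nabla v)$. Its domain $D(L)$ consists of the $v\in V$ such that $Lv\in L^2(\Omega)$ and
\begin{equation}\label{green}
\int_\Omega\Div(\varphi A\nabla v)=\int_\Omega(\varphi\,Lv+A\nabla v\cdot\nabla\varphi)=0\qquad\text{for all }\varphi\in V.
\end{equation}
For $\Gamma_D=\Gamma$, the space $V$ is the closure of $C_c^\infty(\Omega)$, and we have the Dirichlet problem of \cite{WHSY}. For $\Gamma_D=\emptyset$ we have $V=\mathcal H^1$ and the Neumann problem. Other choices give mixed conditions. We understand \eqref{state} as $z_t-Lz=\chi_{\omega_0}g$, $z(0)=z_0$. The adjoint equation is
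\begin{equation}\label{adjoint}
w_t+Lw=f\in L^2(Q),\qquad w(T)=w_T\in L^2(\Omega).
\end{equation}

Let $\eta\in C^2(\overline\Omega)$ be any function such that
\begin{equation}\label{eta}
\eta\ge0,\qquad m:=\max\eta>0,\qquad \eta=0\ \text{ on }\overline\Omega\setminus\hat\Omega,\qquad \inf_{\Omega\setminus\omega_0}|\nabla\eta|>0 .
\end{equation}
In particular $\eta=0$ on $\Gamma$. Such functions exist by Lemma~\ref{lem:eta}. Set
\begin{equation}\label{weights}
\theta=[t(T-t)]^{-4},\qquad \xi=\theta e^{\lambda(8m+\eta)},\qquad \sigma=\theta e^{10\lambda m}-\xi .
\end{equation}
A tilde always means that $\eta$ is replaced by $-\eta$, with $m$ unchanged.

\begin{theorem}\label{thm:carleman}
Suppose that \eqref{geometry}, Assumption~\ref{ass} and \eqref{eta} hold. There are $C,\lambda_0>0$, independent of $\Gamma_D$, such that for all $s\ge1$ and $\lambda\ge\lambda_0$, every solution of \eqref{adjoint} satisfies
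\begin{equation}\label{carl1}
\begin{split}
\iint_Q e^{-2s\sigma}\Big[\frac{w_t^2+|Lw|^2}{s\xi}
&+s\lambda^2\xi|A\nabla\eta\cdot\nabla w|^2
+s^3\lambda^4\xi^3|A\nabla\eta\cdot\nabla\eta|^2w^2\Big]\\
&\le C\iint_Q e^{-2s\sigma}f^2+Cs^3\lambda^3\iint_{Q_0}e^{-2s\sigma}\xi^3w^2 .
\end{split}
\end{equation}
Moreover, both for $W=e^{-2s\sigma}$ and for $W=e^{-2s\sigma}+e^{-2s\widetilde\sigma}$,
\begin{equation}\label{carl2}
\begin{split}
\iint_Q W\Big[\frac{w_t^2+|Lw|^2}{s\xi}
&+s\lambda^2\xi\big(|A\nabla\eta\cdot\nabla w|^2+A\nabla w\cdot\nabla w\big)
+s^3\lambda^4\xi^3w^2\Big]\\
&\le C\iint_Q Wf^2+Cs^3\lambda^4\iint_{Q_0}W\xi^3w^2 .
\end{split}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:obs}
Under \eqref{geometry} and Assumption~\ref{ass}, there is $C>0$ such that every solution of \eqref{adjoint} with $f=0$ satisfies
\begin{equation}\label{obs}
\int_\Omega w(x,0)^2\,dx\le C\iint_{Q_0}w^2 .
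\end{equation}
\end{theorem}

\begin{theorem}\label{thm:null}
Under \eqref{geometry} and Assumption~\ref{ass}, for each $z_0\in L^2(\Omega)$ there is a control $g$ with $\|g\|_{L^2(Q)}\le C\|z_0\|_{L^2(\Omega)}$ for which the solution of \eqref{state} has $z(T)=0$.
\end{theorem}

\begin{remark}\label{rem:compare}
Estimate \eqref{carl1} with $\Gamma_D=\Gamma$ is \cite[Theorem 2.4]{WHSY}. Estimate \eqref{carl2} with $\Gamma_D=\emptyset$ and the second choice of $W$ is \cite[Theorem 2.5]{WHSY}. Theorems~\ref{thm:obs} and~\ref{thm:null} contain \cite[Theorems 2.6 and 2.7]{WHSY}. In three places we follow the proofs of that paper rather than its printed statements.
\begin{itemize}
\item[(a)] The printed Theorem 2.4 omits the factor $e^{-2s\sigma}$ from the terms in $w$, and the printed Theorem 2.5 has $e^{2s\sigma}+e^{2s\widetilde\sigma}$. The substitutions $e^{-s\sigma}w$ and $e^{-s\widetilde\sigma}w$ made in the proofs give the weights written above.
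\item[(b)] The lower bound on $\nabla\eta$ is printed with an $L^2$ norm and is used pointwise. With this reading, the weights of \cite{WHSY} satisfy \eqref{eta}.
\item[(c)] The stated hypothesis is $A\in C^2(\Omega)$, but the estimates of the terms $T_2$, $T_{10}$ and $T_{12}$ there use that $\nabla A$ is bounded on $\hat\Omega$. We have put this bound into Assumption~\ref{ass}. Without it the conclusion can fail; see Remark~\ref{rem:needed}.
\end{itemize}
\end{remark}

\subsection{Examples}

\noindent{\bf Example 1.} Let $\Omega=(0,1)^2$, and let $\Gamma_0$ consist of the sides $x_1=0$, $x_2=0$ and the vertex $(1,1)$. Take $\rho$ small. Assumption~\ref{ass} holds for $A=\operatorname{diag}(x_2^{\alpha_2},x_1^{\alpha_1})$ and for $A=\operatorname{diag}(x_1^{\alpha_1},x_2^{\alpha_2})$, with any real exponents. This covers Examples 1 and 2 of \cite{WHSY}.

\smallskip
\noindent{\bf Example 2.} If $\Gamma_0=\Gamma$, then $\hat\Omega$ is relatively compact in $\Omega$. Every symmetric positive definite $A\in C^1(\Omega)$ is then allowed, and $\omega_0$ must contain a neighbourhood of the whole boundary.

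\smallskip
\noindent{\bf Example 3.} If $\Gamma$ is $C^2$ and $A\in C^1(\overline\Omega)$ is symmetric and uniformly elliptic, take $\Gamma_0=\emptyset$ and $\hat\Omega=\Omega$. Then $\omega_0$ is any nonempty open set, and we obtain the Fursikov--Imanuvilov estimate for every closed $\Gamma_D$.

\section{Well-posedness and auxiliary results}\label{sec:wp}

Since $A$ is uniformly elliptic on compact subsets of $\Omega$, the space $\mathcal H^1$ is complete. Thus $\int_\Omega A\nabla v\cdot\nabla\varphi$ is a closed, densely defined, nonnegative symmetric form on $V$, and $-L$ is the associated self-adjoint operator. By the standard theory of such forms, \eqref{state} and \eqref{adjoint} have unique solutions in $C([0,T];L^2(\Omega))\cap L^2(0,T;V)$. Interior elliptic regularity for $C^1$ coefficients \cite[\S6.3.1]{Evans} gives $D(L)\subset H^2_{\rm loc}(\Omega)$.

\begin{lemma}\label{lem:div}
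Let $d=\dist(\cdot,\Gamma)$.
\begin{itemize}
\item[(1)] If $b\in C^1(\Omega)$, and $b$ and $A\nabla b\cdot\nabla b$ are bounded, then $bV\subset V$.
\item[(2)] If $X\in W^{1,1}_{\rm loc}(\Omega;\mathbb R^n)$, and $\Div X$ and $|X|/d$ belong to $L^1(\Omega)$, then $\int_\Omega\Div X=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Multiplication by $b$ is continuous on $\mathcal H^1$ and preserves vanishing near $\Gamma_D$.

(2) The Lipschitz functions $\zeta_\varepsilon=\min\{1,(d/\varepsilon-1)_+\}$ have compact support in $\Omega$ and increase to $1$ as $\varepsilon\downarrow0$. Moreover
\[
\Big|\int_\Omega\zeta_\varepsilon\Div X\Big|=\Big|\int_\Omega X\cdot\nabla\zeta_\varepsilon\Big|\le2\int_{\Omega\cap\{d<2\varepsilon\}}\frac{|X|}{d}\longrightarrow0 .\qedhere
\]
\end{proof}

The existence of $\eta$ is taken for granted in \cite{WHSY}. We check it for use in Theorem~\ref{thm:obs}.

\begin{lemma}\label{lem:eta}
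Under \eqref{geometry}, some $\eta\in C^2(\overline\Omega)$ satisfies \eqref{eta}.
\end{lemma}

\begin{proof}
We use a standard consequence of the density of Morse functions \cite[Lemma 1.1]{FI}. If $\mathcal O$ is a bounded connected open set with $C^2$ boundary and $D\Subset\mathcal O$ is an open ball, then some $\eta_0\in C^2(\overline{\mathcal O})$ is positive in $\mathcal O$, vanishes on $\partial\mathcal O$, and has no critical point in $\overline{\mathcal O}\setminus D$.

If $\Gamma_0=\emptyset$, apply this to $\mathcal O=\hat\Omega=\Omega$ with $D\Subset\omega_0$. If $\omega_0=\Omega$, any bump function supported in $\hat\Omega$ will do. In the remaining case, each of the finitely many components $\mathcal O$ of $\hat\Omega$ is a proper subset of the connected set $\Omega$, so it has a boundary point in $\Omega\setminus\hat\Omega$. There $d_0<2\rho/3$, so we can choose $D\Subset\mathcal O\cap\omega_0$. This defines $\eta_0$ on the closure of $\hat\Omega$.

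Take a smooth $\zeta\ge0$ equal to $0$ where $d_0\le3\rho/4$ and to $1$ where $d_0\ge7\rho/8$. Let $\eta=\zeta\eta_0$, extended by zero. It belongs to $C^2(\overline\Omega)$ because $\Omega$ and $\hat\Omega$ coincide where $d_0>2\rho/3$. It satisfies \eqref{eta} because $\eta=\eta_0$ near $\Omega\setminus\omega_0$.
\end{proof}

\section{Carleman estimates}\label{sec:carleman}

Until the last step of the proof of Theorem~\ref{thm:carleman}, we assume that $w\in H^1(0,T;D(L))$ and put $f=w_t+Lw$. Constants $C$ do not depend on $s$, $\lambda$, $w$ or $\Gamma_D$. Write
\[
Y=A\nabla\eta,\qquad q=Y\cdot\nabla\eta,\qquad N=Y\cdot\nabla w,\qquad G=A\nabla w\cdot\nabla w .
\]
Every point of $\Omega\setminus\hat\Omega$ is a minimum of $\eta$. So $\nabla\eta$, $Y$ and $q$ vanish on this set, and their first derivatives vanish almost everywhere on it. On $\hat\Omega$ all these functions are bounded and $G$ is comparable to $|\nabla w|^2$. For this reason the degeneracy of $A$ does not enter the estimates below.

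Next put
\[
\tau=2s\xi,\qquad \psi=-2s\sigma,\qquad E=e^{\psi},\qquad h=\lambda\tau E,\qquad \mu=\lambda^2(\tau^2+\tau),
\]
so that
\[
\nabla\psi=\nabla\tau=\lambda\tau\nabla\eta,\qquad \nabla E=h\nabla\eta,\qquad \nabla h=\mu E\nabla\eta .
\]
We have $\theta\ge(2/T)^8$, $|\theta'|+|\theta''|\le C\theta^{3/2}$ and $\tau\ge2s\theta e^{7\lambda m}$. Hence, for $s\ge1$ and $\lambda\ge\lambda_0$ with $\lambda_0$ large,
\begin{equation}\label{bounds}
\tau\ge\lambda\ge1,\qquad |\tau_t|+|\psi_t|+|\psi_{tt}|\le Cs\theta^{3/2}e^{10\lambda m}\le C\tau^{3/2}.
\end{equation}
Since $\sigma\ge\theta(e^{10\lambda m}-e^{9\lambda m})$, each function $E\tau^k$ is bounded for fixed $s,\lambda$, and tends to $0$ uniformly as $t\to0$ or $t\to T$. These facts use only $|\eta|\le m$, so they also hold with tildes.

The multiplier is $EM$, where
\begin{equation}\label{multiplier}
M=w_t-\lambda\tau N+cw,\qquad c=\tfrac12(\psi_t-\mu q).
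\end{equation}

\begin{lemma}\label{lem:identity}
Let $s\ge1$ and $\lambda\ge\lambda_0$. Almost everywhere in $Q$,
\begin{equation}\label{identity}
EfM=E(M^2+K)-\tfrac12\partial_t\big(E(G+cw^2)\big)+\Div\big(E(w_t+cw)A\nabla w\big)+\Div J,
\end{equation}
where $J=h\big(\tfrac12(G+cw^2)Y-NA\nabla w\big)$, and $K$ is a function with $EK\in L^1(Q)$ and
\begin{equation}\label{Klower}
K\ge\tfrac16\big(\lambda^2\tau N^2+\lambda^4\tau^3q^2w^2\big)-C\big(\lambda\tau G+\lambda^3\tau^3w^2\big).
\end{equation}
The same holds with $\eta$ replaced by $-\eta$.
\end{lemma}

\begin{proof}
The product rule gives
\begin{align*}
E(w_t+cw)Lw&=\Div\big(E(w_t+cw)A\nabla w\big)-\tfrac12(EG)_t\\
&\qquad+E\big[(\tfrac12\psi_t-c)G-\lambda\tau N(w_t+cw)-wA\nabla c\cdot\nabla w\big],\\
-hN\,Lw&=\Div\big(h(\tfrac12GY-NA\nabla w)\big)+E\big[\mu(N^2-\tfrac12qG)+\lambda\tau R\big],\\
-EcwM&=\tfrac12\Div(hcw^2Y)-\tfrac12(Ecw^2)_t\\
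&\qquad+\tfrac12E\big[c_t-\lambda\tau\Div(cY)+c(\psi_t-\mu q-2c)\big]w^2 .
\end{align*}
The second formula is Rellich's identity, with
\[
R=A\nabla w\cdot\nabla N-\tfrac12\Div(GY)
=\sum_{i,j,k}\Big(A_{ij}\,\partial_iY_k\,\partial_jw\,\partial_kw-\tfrac12\partial_k(Y_kA_{ij})\,\partial_iw\,\partial_jw\Big).
\]
In particular $|R|\le CG$.

Add the three formulas. The left sides sum to $EM(Lw-cw)=EM(f-M-\lambda\tau N)$. In the square brackets, the coefficient of $G$ and the term $c(\psi_t-\mu q-2c)$ vanish by the choice of $c$. Also
\[
\lambda\tau NM-\lambda\tau N(w_t+cw)+\mu N^2=\lambda^2\tau N^2 .
\]
This proves \eqref{identity} with
\[
K=\lambda^2\tau N^2-wA\nabla c\cdot\nabla w+\tfrac12\big(c_t-\lambda\tau\Div(cY)\big)w^2+\lambda\tau R .
\]

Differentiating $c$, we find $\nabla c=-\lambda^3\tau^2q\nabla\eta+r$, where
\[
r=\tfrac12(\lambda\tau_t-\lambda^3\tau q)\nabla\eta-\tfrac12\mu\nabla q
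\]
vanishes almost everywhere outside $\hat\Omega$. By \eqref{bounds},
\begin{equation}\label{cbounds}
|c|\le\lambda^2\tau^2q+C\tau^{3/2},\qquad |c_t|\le C\lambda^2\tau^{5/2},\qquad |r|\le C\lambda^2\tau^2 .
\end{equation}
With $Z=\lambda\tau qw$, we therefore have
\[
K=\lambda^2\tau\big(N^2+NZ+\tfrac12Z^2\big)
-wAr\cdot\nabla w+\tfrac12\big(c_t-\lambda\tau Y\cdot r-\lambda\tau c\Div Y\big)w^2+\lambda\tau R .
\]
The last three terms are at most $C(\lambda\tau G+\lambda^3\tau^3w^2)$ in absolute value, and $N^2+NZ+\frac12Z^2\ge\frac16(N^2+Z^2)$. This gives \eqref{Klower} and $EK\in L^1(Q)$. The sign of $\eta$ was not used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:carleman}]
\emph{Step 1: the fluxes integrate to zero.} Add \eqref{identity} to its version with tildes and integrate over $Q$. The time derivatives contribute nothing, because the weights vanish at $t=0$ and $t=T$. For almost every $t$ we have $E(w_t+cw)\in V$ by Lemma~\ref{lem:div}(1). So the first divergence integrates to zero by \eqref{green}, and the same is true with tildes.

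When $\eta$ is replaced by $-\eta$, the quantities $Y$ and $N$ change sign, while $q$ and $G$ do not. Thus
\[
J+\widetilde J=(h-\widetilde h)\big(\tfrac12GY-NA\nabla w\big)+\tfrac12(hc-\widetilde h\,\widetilde c)\,w^2Y .
\]
For fixed $s,\lambda,t$, both $h$ and $hc$ are smooth functions of the bounded pair $(\eta,q)$, and $\widetilde h$ and $\widetilde h\,\widetilde c$ are the same functions evaluated at $(-\eta,q)$. The two differences are therefore $O(\eta)$. Since $\eta=0$ on $\Gamma$, we have $\eta\le Cd$, and so
\[
|J+\widetilde J|\le C_{s,\lambda,t}\,d\,(G+w^2).
\]
Also $\Div(J+\widetilde J)$ is integrable, because all the other terms in \eqref{identity} are. By Lemma~\ref{lem:div}(2), its integral over $\Omega$ is zero for almost every $t$. We conclude that
\begin{equation}\label{sum}
\iint_Q\big[E(M^2+K)+\widetilde E(\widetilde M^2+\widetilde K)\big]=\iint_Q f\,(EM+\widetilde E\widetilde M).
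\end{equation}

\emph{Step 2: absorption.} Set
\begin{gather*}
S=\iint_QE\big(M^2+\lambda^2\tau N^2+\lambda^4\tau^3q^2w^2\big),\qquad F=\iint_QEf^2,\\
P=\iint_QE\tau G,\qquad U=\iint_QE\tau^3w^2,\qquad U_0=\iint_{Q_0}E\tau^3w^2 .
\end{gather*}
All of these are finite. In \eqref{sum} use \eqref{Klower} and $fM\le\frac12f^2+\frac12M^2$, with and without tildes. Since $\eta\ge0$, we have $\widetilde\tau\le\tau$ and $\widetilde E\le E$. So the source and error terms with tildes are bounded by those without. Dropping the positive terms with tildes, we get
\begin{equation}\label{A}
S\le C(F+\lambda P+\lambda^3U).
\end{equation}

Testing the equation with $E\tau w\in V$ gives the energy identity
\[
P=-\iint_QE\big[\tau fw+\tfrac12(\tau_t+\tau\psi_t)w^2+\lambda(\tau^2+\tau)Nw\big].
\]
By \eqref{bounds} and $N^2\le qG$, the bracket is at most $\lambda^{-2}f^2+\frac12\tau G+C\lambda^2\tau^3w^2$ in absolute value. Moreover, $q$ has a positive lower bound on $\Omega\setminus\omega_0\subset\hat\Omega$. These two facts give
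\begin{equation}\label{B}
\lambda^2P\le C(F+\lambda^4U),\qquad \lambda^4U\le CS+\lambda^4U_0 .
\end{equation}
Inserting \eqref{B} into \eqref{A} yields $S\le C(F+\lambda^3U_0)+CS/\lambda$. Increase $\lambda_0$ so that the last term is absorbed. Using \eqref{B} once more, we obtain
\begin{equation}\label{C}
S+\lambda^3U\le C(F+\lambda^3U_0),\qquad \lambda^2P+\lambda^4U\le C(F+\lambda^4U_0).
\end{equation}

Finally $w_t=M+\lambda\tau N-cw$ and $Lw=f-w_t$, so the bound for $c$ in \eqref{cbounds} gives
\[
\iint_QE\tau^{-1}\big(w_t^2+|Lw|^2\big)\le C(S+U+F).
\]
Together with \eqref{C}, this proves \eqref{carl1}, and \eqref{carl2} for $W=E$. The case $W=E+\widetilde E$ follows from $E\le E+\widetilde E\le2E$.

\emph{Step 3: general solutions.} Let $w$ be any solution of \eqref{adjoint}, and let $\Pi_k$ be the spectral projection of $-L$ for $[0,k]$. Then $w_k=\Pi_kw$ belongs to $H^1(0,T;D(L))$ and solves the equation with source $\Pi_kf$. We have $w_k\to w$ and $\Pi_kf\to f$ in $L^2(Q)$, so the right sides of \eqref{carl1} and \eqref{carl2} converge. By \eqref{carl2}, the functions $\partial_tw_k$, $Lw_k$ and $A^{1/2}\nabla w_k$ are bounded in $L^2(\Omega\times(\delta,T-\delta))$ for each $\delta>0$. Hence they converge weakly there to the corresponding derivatives of $w$. Apply weak lower semicontinuity and let $\delta\to0$.
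\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
Take $\eta$ from Lemma~\ref{lem:eta}, $s=1$ and $\lambda=\lambda_0$. The function $e^{-2\sigma}\xi^3$ is bounded on $Q$ and has a positive lower bound on $\Omega\times(T/4,3T/4)$. Since $w(0)=e^{tL}w(t)$ and $e^{tL}$ is a contraction, \eqref{carl2} gives
\[
\int_\Omega w(x,0)^2\,dx\le\frac2T\int_{T/4}^{3T/4}\!\!\int_\Omega w^2\le C\iint_{Q_0}w^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
This is the usual duality argument. For solutions of \eqref{state}, and of \eqref{adjoint} with $f=0$,
\[
\int_\Omega z(T)w_T=\int_\Omega z_0w(0)+\iint_{Q_0}gw .
\]
By \eqref{obs}, the map $w|_{Q_0}\mapsto-\int_\Omega z_0w(0)$ is a well-defined linear functional on a subspace of $L^2(Q_0)$, of norm at most $C\|z_0\|_{L^2(\Omega)}$. Let $g\in L^2(Q_0)$ represent it with the same norm, and extend $g$ by zero. Then $\int_\Omega z(T)w_T=0$ for all $w_T\in L^2(\Omega)$.
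\end{proof}

The following remark is not used above. It justifies Remark~\ref{rem:compare}(c).

\begin{remark}\label{rem:needed}
Smoothness of $A$ inside $\Omega$ cannot replace the bound on $\nabla A$. By Filonov's example \cite{Fil}, there are a bounded, symmetric, uniformly elliptic matrix $B$ on $\mathbb R^3$, a number $\kappa>0$ and a compactly supported $u\in H^1(\mathbb R^3)\setminus\{0\}$ with $-\Div(B\nabla u)=\kappa u$. We use rescaled copies of it, as is done for another purpose in \cite{CF}.

Let $\Omega\subset\mathbb R^3$ be a ball, $\Gamma_0$ a point, and $\omega_0$ a small neighbourhood of that point. Take disjoint closed balls in $\Omega\setminus\omega_0$ that shrink to a point of $\Gamma$. Let $(B_j,\kappa_j,u_j)$ be a rescaled copy, with $u_j$ supported inside the $j$th ball and $\|u_j\|_{L^2}=1$. Mollify each $B_j$ and join it to the identity matrix by a convex combination. This gives a bounded, uniformly elliptic $A\in C^\infty(\Omega)$ with
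\[
\|(A-B_j)\nabla u_j\|_{L^2}\le\varepsilon_j:=e^{-\kappa_jT}/j .
\]
Let $w_j$ solve \eqref{adjoint} with $f=0$ and $w_T=u_j$. Then $y_j=w_j-e^{-\kappa_j(T-t)}u_j$ vanishes at $t=T$, and weakly
\[
\partial_ty_j+Ly_j=-e^{-\kappa_j(T-t)}\Div\big((A-B_j)\nabla u_j\big).
\]
Testing with $y_j$ gives $\sup_t\|y_j(t)\|_{L^2}\le C\varepsilon_j$. Hence $\|w_j\|_{L^2(Q_0)}\le C\varepsilon_j$, while $\|w_j(0)\|_{L^2}\ge(j-C)\varepsilon_j$. So \eqref{obs} fails.
\end{remark}

\end{document}
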